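\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\title{ON THE LOCAL CONTROLLABILITY OF AN EQUATORIAL SATELLITE MODEL WITH A SINGLE MAGNETORQUER}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for a single magnetorquer to make a rigid satellite small-time locally controllable with small controls. The satellite moves in a circular equatorial orbit in a constant geomagnetic field, near the relative equilibrium at which its principal axes are aligned with the orbital frame. Three magnetorquers are known to suffice for almost every mass distribution. We prove that one suffices exactly for an explicit two-parameter family of inertia ratios and coil directions. The same criterion covers two coils that are coplanar with the field at the equilibrium. In the controllable one-coil case, Sussmann's condition fails for every weight in $[0,1]$. Moreover, in a fixed short time, controls of small amplitude $\varepsilon$ give controllability in a ball whose radius has the exact order $\varepsilon^8$.
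\end{abstract}

\section{Introduction}
A basic question about an underactuated system is how many of its actuators can be removed before controllability is lost. When the linear approximation is not controllable, this question is usually studied with Lie brackets; see~\cite{Cor,Survey}. The standard sufficient condition is due to Sussmann~\cite{Sus87}. Obstructions caused by quadratic terms were found in~\cite{Sus83,Kaw87,BM18,BM22} for one input and in~\cite{GLMP,Gh} for several inputs.

This paper deals with a satellite actuated by magnetic coils. Controllability in a time-varying field was studied in~\cite{Bhat}. For a single coil in such a field, weak local controllability of the angular velocity is discussed in~\cite{Kondo}, where small-time local controllability is not established. In an equatorial orbit the field is constant, and the linearized model is not controllable even with three coils~\cite{Yang}.

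Our starting point is the work of Yevgenieva, Zuyev, and Kalosha~\cite{YZK}. They deduced from Sussmann's condition that the nonlinear equatorial model with three coils is small-time locally controllable if the moments of inertia satisfy $I_1\ne I_2+I_3$ and $I_2\ne I_3$. We determine how far this result extends when only one coil is kept. Controllability is then lost for almost all satellites, but it survives for an exceptional family. We describe this family and find the sharp order of its control cost in short time. To our knowledge, no small-time locally controllable one-coil configuration of this model was known.

The obstructions below follow the method of Kawski~\cite{Kaw87} and of Beauchard and Marbach~\cite{BM18,BM22}, in which a quadratic drift is compared with the other terms by interpolation inequalities. The positive result rests on a cubic term that overcomes such a drift. This mechanism appears in polynomial examples in~\cite{BM22}, and controls with a growing number of oscillations were used in~\cite{Kaw88}. Here we show that the mechanism occurs in the satellite model and identify exactly when it does.

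\section{Mathematical model}
We use the model and notation of~\cite{YZK}. Let $(e_1,e_2,e_3)$ be the principal axes of the satellite, and let $I=\mathrm{diag}(I_1,I_2,I_3)$ be its inertia tensor. Throughout the paper, the moments are positive and satisfy the triangle inequalities
\begin{equation}\label{tri}
|I_2-I_3|\le I_1\le I_2+I_3,
\end{equation}
which hold for every rigid body. The orbital frame consists of the orbit normal $\eta_1$, the tangent $\eta_2$, and the zenith direction $\eta_3$. In terms of the attitude quaternion $(q,q_4)$, $q_4=\sqrt{1-|q|^2}$, their body components are
\begin{equation}\label{eta}
\eta_1=\begin{pmatrix}1-2q_2^2-2q_3^2\\2(q_1q_2-q_3q_4)\\2(q_1q_3+q_2q_4)\end{pmatrix},\quad
\eta_2=\begin{pmatrix}2(q_1q_2+q_3q_4)\\1-2q_1^2-2q_3^2\\2(q_2q_3-q_1q_4)\end{pmatrix},\quad
\eta_3=\begin{pmatrix}2(q_1q_3-q_2q_4)\\2(q_2q_3+q_1q_4)\\1-2q_1^2-2q_2^2\end{pmatrix}.
\end{equation}
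Let $\omega$ be the absolute angular velocity, $\omega_0\neq0$ the orbital rate, and $\omega_r=\omega+\omega_0\eta_1$. The state $X=(\omega,q)$ obeys
\begin{equation}\label{sys}
I\dot\omega=I\omega\times\omega+3\omega_0^2\,\eta_3\times I\eta_3+\beta u\times\eta_1,\qquad
\dot q=\tfrac12(q_4\omega_r+q\times\omega_r),
\end{equation}
where $\beta\eta_1\ne0$ is the geomagnetic field and $u$ is the magnetic moment of the satellite.

The coils are fixed in the body, so $u(t)$ belongs to the subspace $U\subset\mathbb R^3$ spanned by their axes. The case $U=\mathbb R^3$ is that of~\cite{YZK}. We assume that {\em $U$ is a line, or a plane containing $e_1$}. These are exactly the nonzero subspaces that provide at most one torque direction at $q=0$.

\section{Main results}
We study system~\eqref{sys} near the equilibrium $X_e$ given by $\omega=-\omega_0e_1$, $q=0$, with $u=0$.

\medskip
{\bf Definition~1.}
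Let $r(T,\varepsilon)$ be the supremum of all $\delta\ge0$ with the following property: whenever $|X^0-X_e|<\delta$ and $|X^1-X_e|<\delta$, some measurable $u:[0,T]\to U$ with $|u(t)|\le\varepsilon$ steers $X^0$ to $X^1$ in time $T$. The system is {\em small-time locally controllable} at $X_e$ if $r(\varepsilon,\varepsilon)>0$ for every $\varepsilon>0$.

\medskip
For $U=\mathbb R^3$, this is the notion used in~\cite{YZK}. Put
\[
g=I_2+I_3-I_1,\qquad P_2=g^2+I_2(I_1-I_2),\qquad P_3=g^2+I_3(I_1-I_3).
\]

{\bf Theorem~1.}~{\em
Let $U$ be a line, or a plane containing $e_1$. System~\eqref{sys} is small-time locally controllable at $X_e$ if and only if
\begin{equation}\label{C1}
I_1(2I_1-I_2-I_3)=(I_2-I_3)^2
\end{equation}
and $U$ contains a vector $m$ such that
\begin{equation}\label{C2}
I_2P_2\,m_2^2+I_3P_3\,m_3^2=0,\qquad m_1m_2m_3\ne0.
\end{equation}}

{\em Remark.}
These conditions are met by actual rigid bodies. With $\sigma=(I_2-I_3)/I_1$, condition~\eqref{C1} means that
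\[
I_1:I_2:I_3=2:(2-\sigma)(1+\sigma):(2+\sigma)(1-\sigma),\qquad|\sigma|<1.
\]
The inequalities~\eqref{tri} are then strict, and $P_{2,3}=\frac14I_1^2(1-\sigma^2)(4\mp2\sigma-3\sigma^2)$. Hence~\eqref{C2} has a solution exactly when
\[
\tfrac13(\sqrt{13}-1)<|\sigma|<1.
\]
The free parameters are $\sigma$ and the angle between $m$ and $e_1$. For example, one coil along $m$ suffices for
\[
I=\mathrm{diag}(81,85,13),\qquad m=\tfrac1{20}\big(4,\sqrt{299},\sqrt{85}\big)^\top.
\]
The quantities $P_2,P_3$ are the inertia polynomials in the numerators of the ``bad'' brackets $h_1,h_2$ of~\cite{YZK}. The equality in~\eqref{C2} says that these brackets cancel: $m_2^2h_1+m_3^2h_2=0$ at $X_e$.

\medskip
For $U=\mathbb Rm$, system~\eqref{sys} is control-affine with a drift $f_0$ and one control field $f_1$. We recall the condition of~\cite{Sus87}.

\medskip
{\bf Definition~2.}
An iterated Lie bracket containing $f_0$ exactly $\delta_0$ times and $f_1$ exactly $\delta_1$ times has weight $\theta\delta_0+\delta_1$. It is {\em bad} if $\delta_0$ is odd and $\delta_1$ is even. The {\em Sussmann condition} $S(\theta)$ requires that, at $X_e$, each bad bracket be a linear combination of brackets of smaller weight.

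\medskip
{\bf Theorem~2.}~{\em
Let $U=\mathbb Rm$, and let~\eqref{C1} and~\eqref{C2} hold. There is $T_0>0$ such that the following statements are true, with positive constants $c_T,C_T$ independent of $\varepsilon$.
\begin{enumerate}
\item[1)] For every $T>0$ and all sufficiently small $\varepsilon$, we have $r(T,\varepsilon)\ge c_T\varepsilon^8$. This is achieved by smooth controls with $|\dot u|\le C_T$.
\item[2)] For every $T\in(0,T_0]$ and all sufficiently small $\varepsilon$, we have $r(T,\varepsilon)\le C_T\varepsilon^8$. If the controls must also have Lipschitz constant at most $\varepsilon$, then the radius is zero.
\item[3)] The condition $S(\theta)$ fails for every $\theta\in[0,1]$.
\end{enumerate}}

Both theorems are derived from the normal forms of Section~4.

\section{Normal forms of the equations of motion}
Reversing $e_1,e_2,\eta_1,\eta_2$ changes the signs of $\omega_0,\beta,m_1,m_2$ and preserves our statements. After rescaling time and inertia, we may therefore take $\omega_0=-1$ and $I_1=1$.

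If $U=\mathbb Re_1$, then no control moves the state away from $X_e$. Otherwise, choose $m\in U$ with
\[
m_2=c\sqrt{I_3},\qquad m_3=s\sqrt{I_2},\qquad c^2+s^2=1.
\]
If $U$ is a plane, we also require $m_1\ne0$. Write $\beta u=\mu_1m+\mu_2e_1$, where $\mu_2=0$ if $U$ is a line. We use the constants
\[
\sigma=I_2-I_3,\quad G=\frac g{\sqrt{I_2I_3}},\quad \kappa=\frac{1-g-\sigma^2}{2\sqrt{I_2I_3}},\quad k_2=\frac{1-I_2}{I_3},\quad k_3=\frac{1-I_3}{I_2},
\]
\[
R_0=k_2c^2+k_3s^2,\qquad R_1=(k_3-k_2)sc,\qquad R_2=k_2s^2+k_3c^2,
\]
\[
S_1=(4k_3-k_2)sc,\qquad S_2=k_2s^2+4k_3c^2.
\]

{\bf Lemma~1.}~{\em
There are analytic coordinates $(v,\Xi)$, $\Xi=(x,n,p,\vartheta,\ell)$, centered at $X_e$, in which system~\eqref{sys} reads
\begin{equation}\label{NF1}
\begin{aligned}
\dot x&=v,\qquad \dot v=\mu_1+\varphi_0(v,\Xi)+\mu_2\varphi_1(v,\Xi),\\
\dot n&=p-Gx+O(|\Xi|^2),\\
\dot p&=-S_1x-S_2n+\rho+O(|\Xi|^2),\qquad \rho:=b_1(\Xi)v^2+b_2(\Xi)\mu_2,\\
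\dot\vartheta&=\ell+(G^2+R_0)x^2-Gxp+2R_1xn+R_2n^2+O_*,\\
\dot\ell&=-3\sigma\vartheta-3\kappa sc\,(x^2-n^2)-\big(\tfrac32\sigma G+3\kappa(c^2-s^2)\big)xn+O_*.
\end{aligned}
\end{equation}
All four remainders are analytic functions of $\Xi$ alone, and $O_*=O(|(\vartheta,\ell)||\Xi|+|\Xi|^3)$. The functions $\varphi_0,\varphi_1,b_2$ vanish at the origin, and
\begin{equation}\label{b}
b_1(0)=-\sigma m_1m_2m_3\,(I_2I_3)^{-3/2}.
\end{equation}
If $m_2m_3=0$, then $b_1$ and $b_2$ vanish whenever $n=\vartheta=0$.}

\begin{proof}
{\em Step 1: expansion.}
Put $\psi=2q_1$, $y=-2q_3$, $z=2q_2$. For analytic functions of $(q,\dot q)$, let $\simeq$ denote equality up to terms of degree at least three and quadratic monomials containing $\psi$ or $\dot\psi$. By~\eqref{eta} and~\eqref{sys},
\begin{gather*}
\eta_1\simeq\big(1-\tfrac12(y^2+z^2),\,y,\,z\big)^\top,\qquad
\omega_r\simeq\big(\dot\psi-\tfrac12(y\dot z-z\dot y),\,\dot z,\,-\dot y\big)^\top,\\
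\eta_2\simeq\big(-y,\,1-\tfrac12y^2,\,-\psi-\tfrac12yz\big)^\top,\qquad
\eta_3\simeq\big(-z,\,\psi-\tfrac12yz,\,1-\tfrac12z^2\big)^\top.
\end{gather*}
Let $\ell=\langle\eta_1,I\omega\rangle-1$. Since $\dot\eta_1=\eta_1\times\omega$, we have exactly $\dot\ell=-3\langle\eta_2,I\eta_3\rangle$. With $\phi=\psi+\frac\sigma2yz$ and $\omega=\eta_1+\omega_r$, the expansions give
\begin{equation}\label{pitch}
\dot\phi\simeq\ell-\tfrac g2(y\dot z-z\dot y)+(1-I_2)y^2+(1-I_3)z^2,\qquad
\dot\ell\simeq-3\sigma\phi-\tfrac32(1-g-\sigma^2)yz.
\end{equation}
The last two Euler equations have the linearization
\[
I_3\ddot y-g\dot z+(1-I_2)y=m_2\mu_1,\qquad I_2\ddot z+g\dot y+4(1-I_3)z=m_3\mu_1.
\]
Define $x,n$ by $\sqrt{I_3}\,y=cx-sn$ and $\sqrt{I_2}\,z=sx+cn$. In the linearization, $\mu_1$ enters $\ddot x$ with coefficient one, and
\begin{equation}\label{lin}
\ddot n+G\dot x+S_1x+S_2n=0.
\end{equation}
For $\vartheta=\phi-\frac G2xn$, relations~\eqref{pitch} become
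\begin{equation}\label{pitch2}
\begin{aligned}
\dot\vartheta&\simeq\ell-Gx\dot n+R_0x^2+2R_1xn+R_2n^2,\\
\dot\ell&\simeq-3\sigma\vartheta-\tfrac32\sigma Gxn-3\kappa(cx-sn)(sx+cn).
\end{aligned}
\end{equation}

{\em Step 2: straightening the control direction.}
Let $Y(q)=I^{-1}(m\times\eta_1)$. We also regard $Y$ as the vector field $\frac12(q_4Y+q\times Y)$ on the space of attitudes. At $q=0$ we have $Yx=1$ and $Yn=Y\psi=0$. Adding a multiple of $Y$ to $\omega$ leaves $\ell$ unchanged. Differentiating the first relation in~\eqref{pitch2} in this direction at $\dot q=0$, we get $Y\vartheta=O(|\psi|+|q|^2)$.

Solve $Y\hat x=1$, $Y\hat n=Y\hat\vartheta=0$ with $(\hat x,\hat n,\hat\vartheta)=(x,n,\vartheta)$ on the surface $x=0$. Integration along $Y$ shows that $\hat x-x$ and $\hat n-n$ are $O(|q|^2)$, and that $\hat\vartheta\simeq\vartheta$. For functions of $q$ alone, the relation $\simeq$ can be differentiated in time. Thus~\eqref{lin} and~\eqref{pitch2} hold for the new variables, and we drop the hats.

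Put $v=\dot x$ and $K=\langle m-m_1\eta_1,I\omega\rangle$. The linear part of $K$ is $\sqrt{I_2I_3}\,\dot n$ plus a combination of $x$ and $n$. Hence $(v,x,n,K,\vartheta,\ell)$ are local coordinates. Adding $Y$ to $\omega$ increases $v$ by one and preserves the other five coordinates. Therefore
\[
\omega=\omega^*(q,K,\ell)+vY(q),
\]
and $\dot n,\dot\vartheta,\dot\ell$ depend neither on $v$ nor on the controls. Euler's equations give
\[
\dot K=A_0+A_1v+A_2v^2+A_3\mu_2,\qquad A_2=\langle m,IY\times Y\rangle,\quad A_3=\langle m,e_1\times\eta_1\rangle,
\]
where $A_0,A_1$ do not depend on $v$.

{\em Step 3: removing $A_1$.}
We apply a transformation of Goh's type~\cite{Goh}. Let $\hat K(x,n,K,\vartheta,\ell)$ solve $\partial_x\hat K+A_1\partial_K\hat K=0$ with $\hat K=K$ at $x=0$. Its time derivative is
\[
(A_2v^2+A_3\mu_2)\,\partial_K\hat K+\text{a function of }(x,n,K,\vartheta,\ell).
\]
The linear part of $\hat K$ has the form $\sqrt{I_2I_3}(\dot n+c_1x+c_2n)$. Since the derivative has no term linear in $v$, equation~\eqref{lin} forces $c_1=G$. Set $p=\hat K/\sqrt{I_2I_3}-c_2n$. Then~\eqref{lin} and~\eqref{pitch2} yield~\eqref{NF1}, with
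\[
(b_1,b_2)=(A_2,A_3)\,\partial_K\hat K/\sqrt{I_2I_3}.
\]
The remainders do not depend on $v$, so they can be estimated at $v=0$. Formula~\eqref{b} follows from $Y(0)=(0,m_3/I_2,-m_2/I_3)^\top$.

Finally, let $m_i=0$, where $i\in\{2,3\}$. On the curve of rotations about $e_i$, the vectors $m,e_1,\eta_1$ are orthogonal to $e_i$. There $Y$ is parallel to $e_i$ and $A_2=A_3=0$. This curve is thus the integral curve of $Y$ through $q=0$, which is $\{n=\vartheta=0\}$.
\end{proof}

The coefficients of $x^2$ in the last two equations of~\eqref{NF1} form the vector
\[
V=(G^2+R_0,\,-3\kappa sc)^\top.
\]
We have $(I_2I_3)^2(G^2+R_0)=I_2P_2m_2^2+I_3P_3m_3^2$, and $\kappa=0$ is equivalent to~\eqref{C1}. Hence
\begin{equation}\label{equiv}
\text{conditions \eqref{C1} and \eqref{C2} hold}\iff V=0\ \text{ and }\ m_1m_2m_3\ne0.
\end{equation}

{\bf Lemma~2.}~{\em
Let $V=0$. Then $G>0$ and $\sigma\ne0$. There are coordinates $\Xi=(x,n,w,\zeta)$, with $\zeta\in\mathbb R^2$ equal to $(\vartheta,\ell)^\top$ at $n=0$, in which the last four equations of~\eqref{NF1} read
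\begin{equation}\label{NF2}
\begin{aligned}
\dot n&=-Gx+dn+w+O(|\Xi|^2),\\
\dot w&=-\gamma n-dw+\rho+O(|\Xi|^2),\\
\dot\zeta&=J\zeta+Q(n,w)-n\rho E+O(|\zeta||\Xi|+|\Xi|^3),
\end{aligned}
\qquad J=\begin{pmatrix}0&1\\-3\sigma&0\end{pmatrix},\quad E=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
Here $d\in\mathbb R$, $\gamma>0$, and $Q$ is an $\mathbb R^2$-valued quadratic form with $W:=Q(1,0)\ne0$. The remainders are analytic functions of $\Xi$.}

\begin{proof}
Note that $1-k_2=g/I_3$ and $1-k_3=g/I_2$, so $G^2=(1-k_2)(1-k_3)$. If $g=0$, then $G^2+R_0=1$. Thus $g>0$ and $R_0=-G^2<0$, and the smaller of $k_2,k_3$ is negative. If the larger were nonpositive, we would have $G^2\ge1-\min(k_2,k_3)>-R_0$. Hence $k_2k_3<0$. In particular, $\sigma\ne0$ and $I_2,I_3\ne1$.

Define
\[
d=\frac{S_1}G,\qquad \gamma=S_2+d^2,\qquad j=\frac{2R_1+S_1}G,\qquad h=\frac32\sigma+\frac{3\kappa(c^2-s^2)}G,
\]
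\[
w=p-dn,\qquad \zeta_1=\vartheta-np+\tfrac j2n^2,\qquad \zeta_2=\ell-\tfrac h2n^2.
\]
Differentiation gives~\eqref{NF2} with
\[
Q=\begin{pmatrix}(\frac h2+R_2+S_2)n^2+jnp-p^2\\[2pt]\frac32\sigma jn^2-(3\sigma+h)np\end{pmatrix},\qquad p=dn+w.
\]
Moreover,
\[
G^2\gamma=S_1^2-R_0S_2=12k_3^2s^2c^2-k_2k_3(4c^4+8s^2c^2+s^4)>0.
\]
To show that $W\ne0$, we distinguish three cases.
\begin{enumerate}
\item[1)] If $sc\ne0$, then $\kappa=0$ and $h=\frac32\sigma$. Hence $W_2=\frac32\sigma(j-3d)=-9\sigma k_3sc/G\ne0$.
\item[2)] If $s=0$, then $d=j=0$ and $h=3(1-\sigma)(1-I_3)/g$. Since $\sigma\le1$ by~\eqref{tri},
\[
W_1=(1-I_3)\Big(\frac5{I_2}+\frac{3(1-\sigma)}{2g}\Big)\ne0.
\]
\item[3)] If $c=0$, then $d=j=0$, $h=-3(1+\sigma)(1-I_2)/g$, and $g^2=I_3(I_3-1)$. For $\lambda=g/I_3\in(0,1)$, we have $1/I_3=1-\lambda^2$ and $1+\sigma=g(1-2\lambda)$. Therefore
\[
W_1=(1-I_2)\Big(\frac2{I_3}-\frac{3(1+\sigma)}{2g}\Big)=(1-I_2)\big(\tfrac12+3\lambda-2\lambda^2\big)\ne0.\qedhere
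\]
\end{enumerate}
\end{proof}

\section{Small-time local controllability: Proof of Theorem~1}
From now on, $X=(v,\Xi)$, and $\xi$ consists of the four coordinates other than $x$ and $v$. We write $\|\cdot\|_a$ for the norm in $L^a(0,T)$. A {\em test trajectory} is a solution on $[0,T]$, $T\le1$, with $X(0)=0$, $x(T)=0$, and $|\mu_1|,|\mu_2|\le\varepsilon$. We first establish two obstructions and then construct the controls.

\medskip
{\bf Lemma~3.}~{\em
Let $V\ne0$, and fix any $\varepsilon>0$. For all sufficiently small $T$, every test trajectory satisfies $\langle V,(\vartheta,\ell)(T)\rangle\ge0$.}

\begin{proof}
The constants in this proof may depend on $\varepsilon$. For small $T$, we have $|X|\le CT$ and $|\dot v|\le C$. Thus $\|v\|_2^2=-\int_0^Tx\dot v\,dt\le C\|x\|_1$. Since $|\dot\xi|\le C(|\xi|+|x|+v^2)$, Gronwall's inequality gives
\[
\|\xi\|_\infty\le C\|x\|_1\le C\sqrt T\|x\|_2.
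\]
The vector $Z=(\vartheta,\ell)^\top$ satisfies $\dot Z=Vx^2+O(|Z|+|x||\xi|+|\xi|^2+|x|^3)$. It follows first that $\|Z\|_\infty\le C\|x\|_2^2$, and then that $\big|Z(T)-V\|x\|_2^2\big|\le CT\|x\|_2^2$.
\end{proof}

{\bf Lemma~4.}~{\em
Let $V=0$. There are positive constants $T_0,\varepsilon_0,c_0,C$ with the following property. For a test trajectory with $T\le T_0$ and $\varepsilon\le\varepsilon_0$, put $H(t)=\int_0^tx(t')\,dt'$ and $N=\|H\|_2$. Then
\begin{equation}\label{est}
\|v\|_6^6\le C\varepsilon^4N^2,\qquad \|xv\|_2\le C\varepsilon N,\qquad \|\xi\|_2\le C(N+\|\rho\|_2),
\end{equation}
\begin{equation}\label{drift}
\langle W,\zeta(T)\rangle\ge c_0N^2-C\|\rho\|_2^2.
\end{equation}}

\begin{proof}
For small $\varepsilon$, we have $|X|+|\dot v|\le C\varepsilon$. Since $x(0)=x(T)=0$, integration by parts and H\"older's inequality give
\[
\|x\|_3^3=-2\int_0^TH|x|v\,dt\le2N\|x\|_3\|v\|_6,\qquad
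\|v\|_6^6=-5\int_0^Txv^4\dot v\,dt\le C\varepsilon\|x\|_3\|v\|_6^4.
\]
Hence $\|x\|_3^3\le C\varepsilon N^2$ and $\|v\|_6^6\le C\varepsilon^4N^2$. It follows that $\|xv\|_2\le\|x\|_3\|v\|_6\le C\varepsilon N$. Also, $\|x\|_2^2=-\int_0^THv\,dt\le C\varepsilon N$.

Let $M=N+\|\rho\|_2$ and $\tilde\xi=(n+GH,w,\zeta)$. By~\eqref{NF2},
\[
|\dot{\tilde\xi}|\le C(|\tilde\xi|+|H|+x^2+|\rho|).
\]
Thus $\|\tilde\xi\|_\infty\le CM$, so $\|\tilde\xi\|_2\le C\sqrt TM$ and $\|\xi\|_2\le CM$. This proves~\eqref{est}.

The last equation of~\eqref{NF2} implies
\[
|\dot\zeta-G^2H^2W|\le C|\zeta|+C\big(|\tilde\xi||H|+|\tilde\xi|^2+|x|^3+\varepsilon|\xi|^2+|n\rho|\big).
\]
The integral of the second term on the right is at most $C(\sqrt T+\varepsilon)M^2+CM\|\rho\|_2$. Gronwall's inequality gives $\|\zeta\|_\infty\le CM^2$, and consequently
\[
|\zeta(T)-G^2N^2W|\le C(\sqrt T+\varepsilon)M^2+CM\|\rho\|_2.
\]
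Since $W\ne0$, inequality~\eqref{drift} follows from Young's inequality when $T_0$ and $\varepsilon_0$ are small.
\end{proof}

In view of~\eqref{drift}, motion against $W$ is possible only through the term $\rho$. The next lemma produces it with a train of short, widely spaced pulses.

\medskip
{\bf Lemma~5.}~{\em
Let $V=0$ and $b_1(0)\ne0$, and fix $T>0$. There are $r_0,C>0$ such that the following holds for all sufficiently small $\tau>0$. If $|X^0|,|X^1|\le r_0\tau^8$, then $X^0$ can be steered to $X^1$ in time $T$ by a smooth control with $\mu_2=0$, $|\mu_1|\le C\tau$, and $|\dot\mu_1|\le C$.}

\begin{proof}
We prescribe $x(t)$, solve~\eqref{NF2} for $\xi(t)$, and recover the control as $\mu_1=\ddot x-\varphi_0(X)$.

{\em Step 1: the pulses.}
Put $b=b_1(0)/G^2$. Take a nonzero, nonnegative $\chi\in C_c^\infty(0,\frac12)$, and let $\nu_0(t)=\chi(t)-2\chi(2t-1)$. Then $\int\nu_0=0$ and $\int\nu_0(\nu_0'')^2=-63\int\chi(\chi'')^2\ne0$. Multiply $\nu_0$ by a real constant so that $-b\int\nu_0(\nu_0'')^2=1$.

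For $\lambda\ge1$, let $\nu$ be the $\lambda^3$-periodic function equal to $\lambda\nu_0$ on $[0,\lambda^3]$. Its mean values satisfy
\begin{equation}\label{means}
\overline\nu=0,\qquad \overline{\nu^2}+\overline{(\nu'')^2}\le C/\lambda,\qquad -b\,\overline{\nu(\nu'')^2}=1.
\end{equation}

{\em Step 2: the parameters.}
Since $G\gamma\ne0$, the linear system
\begin{equation}\label{nw}
\dot n=-Gx+dn+w,\qquad \dot w=-\gamma n-dw
\end{equation}
with input $x$ is controllable. Choose $x_1,x_2\in C_c^\infty(0,T)$ that steer it from zero to $(1,0)$ and $(0,1)$, respectively. Since $\sigma\ne0$, the vectors $E$ and $JE$ are independent. Hence there are $a_3,a_4\in C_c^\infty(0,T)$ with disjoint supports for which the two vectors $\int_0^Te^{(T-t)J}Ea_i^3\,dt$ are independent.

For $\alpha\in\mathbb R^4$, put
\[
x^\alpha=\alpha_1x_1+\alpha_2x_2,\qquad a=\alpha_3^{1/3}a_3+\alpha_4^{1/3}a_4,
\]
with real cube roots. Let $(n^\alpha,w^\alpha)$ solve~\eqref{nw} with input $x^\alpha$ and zero initial value. The map
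\[
\Phi_0(\alpha)=\Big(\alpha_1,\ \alpha_2,\ \int_0^Te^{(T-t)J}\big(Q(n^\alpha,w^\alpha)+a^3E\big)\,dt\Big)
\]
is a homeomorphism of $\mathbb R^4$, because $a^3=\alpha_3a_3^3+\alpha_4a_4^3$ and $(n^\alpha,w^\alpha)$ depends only on $\alpha_1,\alpha_2$. We restrict $\alpha$ to the compact set $\Phi_0^{-1}(\mathcal B)$, where $\mathcal B$ is the closed unit ball.

Let $r_0\le1$, and prescribe
\[
x=-G^{-1}\dot n_f+\tau^4x^\alpha+x_b,\qquad n_f(t)=\tau^4a(t)\,\nu(t/\tau).
\]
Here $x_b$ is the cubic polynomial that matches the values of $x$ and $v$ in $X^0$ and $X^1$. Its coefficients are $O(\tau^8)$.

{\em Step 3: the endpoint.}
All estimates are uniform in $\alpha,X^0,X^1$, and dependence on $\lambda$ is marked by a subscript. We have
\begin{equation}\label{sizes}
x=O_\lambda(\tau^3),\quad v=-G^{-1}\tau^2a\,\nu''(t/\tau)+O_\lambda(\tau^3),\quad \dot v=O_\lambda(\tau),\quad \ddot v=O_\lambda(1).
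\end{equation}
By Gronwall's inequality, for small $\tau$ the solution exists on $[0,T]$ and $\Xi=O_\lambda(\tau^3)$. Hence
\[
\rho=b\,\tau^4a^2\,\nu''(t/\tau)^2+O_\lambda(\tau^5).
\]
We use the following consequence of integration by parts. If $F\in C^1[0,T]$ and $f$ is continuous and periodic, then
\begin{equation}\label{av}
\int_0^tF(t')f(t'/\tau)\,dt'=\overline f\int_0^tF(t')\,dt'+O(\tau)\qquad\text{uniformly on }[0,T].
\end{equation}

The pair $(n-n_f,w)$ satisfies~\eqref{nw} with input $\tau^4x^\alpha$ and the additional forcing $(dn_f,\,-\gamma n_f+\rho)+O_\lambda(\tau^6)$. Variation of constants and~\eqref{av} give
\[
(n-n_f,w)=\tau^4(n^*,w^*)+O_\lambda(\tau^5).
\]
Here $(n^*,w^*)$ solves~\eqref{nw} with zero initial value, input $x^\alpha$, and forcing $\big(0,\,b\,\overline{(\nu'')^2}a^2\big)$. It is smooth and independent of $\tau$. By~\eqref{means}, it equals $(n^\alpha,w^\alpha)+O(1/\lambda)$.

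With $\nu$ and $\nu''$ evaluated at $t/\tau$, we obtain
\[
\tau^{-8}\big(Q(n,w)-n\rho E\big)=Q(n^*+a\nu,w^*)-b\,(n^*+a\nu)\,a^2(\nu'')^2E+O_\lambda(\tau).
\]
By~\eqref{means}, the mean of the leading expression over the fast variable is
\[
Q(n^\alpha,w^\alpha)+a^3E+O(1/\lambda).
\]
The remainder in the equation for $\zeta$ is $O_\lambda(\tau^3|\zeta|+\tau^9)$. Thus $\zeta=O_\lambda(\tau^8)$, and this remainder is $O_\lambda(\tau^9)$. Applying variation of constants and~\eqref{av} again, we find that the continuous map
\[
\Phi(\alpha)=\big(\tau^{-4}n(T),\ \tau^{-4}w(T),\ \tau^{-8}\zeta(T)\big)
\]
satisfies $|\Phi-\Phi_0|\le C(\lambda^{-1}+r_0)+C_\lambda\tau$.

{\em Step 4: exact steering.}
Fix $\lambda$ large and $r_0\le\frac12$ small, so that $|\Phi-\Phi_0|\le\frac12$ for all small $\tau$. The required value of $\Phi$ is $z^1=(\tau^{-4}n^1,\tau^{-4}w^1,\tau^{-8}\zeta^1)$, and $|z^1|\le r_0$. Hence
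\[
z\mapsto z^1+z-\Phi(\Phi_0^{-1}(z))
\]
maps $\mathcal B$ continuously into itself. Brouwer's fixed point theorem provides $\alpha$ with $\Phi(\alpha)=z^1$, that is, $X(T)=X^1$. The bounds on $\mu_1$ and $\dot\mu_1$ follow from~\eqref{sizes}.
\end{proof}

\begin{proof}[Proof of Theorem~1]
If~\eqref{C1} and~\eqref{C2} hold, we use a multiple of this vector $m$ in Section~4. Then $V=0$ by~\eqref{equiv}, and $b_1(0)\ne0$ by~\eqref{b} and Lemma~2. Lemma~5 gives $r(T,\varepsilon)>0$ for all $T,\varepsilon>0$.

Suppose that the conditions fail. The case $U=\mathbb Re_1$ was excluded in Section~4. If $V\ne0$, then Lemma~3 exhibits states arbitrarily close to $X_e$ that cannot be reached from $X_e$ in small time. If $V=0$, then $m_1m_2m_3=0$ by~\eqref{equiv}, which leaves two possibilities.
\begin{enumerate}
\item[1)] If $m_2m_3=0$, then $b_1,b_2=O(|\xi|)$ by Lemma~1. Thus $|\rho|\le C\varepsilon|\xi|$ on test trajectories.
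\item[2)] If $m_1=0$, then $U$ is a line by our choice of $m$. Thus $\mu_2=0$ and $b_1(0)=0$, so $|\rho|\le C(|x|+|\xi|)v^2\le C\varepsilon(|xv|+|\xi|)$.
\end{enumerate}
In both cases,~\eqref{est} yields $\|\rho\|_2\le C\varepsilon(N+\|\rho\|_2)$. For small $\varepsilon$, this gives $\|\rho\|_2\le C\varepsilon N$, and then $\langle W,\zeta(T)\rangle\ge0$ by~\eqref{drift}. Therefore no state with $x=0$ and $\langle W,\zeta\rangle<0$ is reachable from $X_e$ in small time with small controls.
\end{proof}

\section{Control cost and Sussmann's condition: Proof of Theorem~2}
\begin{proof}[Proof of Theorem~2]
Statement~1) is Lemma~5 with $\tau$ proportional to $\varepsilon$.

For statement~2), consider a test trajectory with $T\le T_0$. Since $\mu_2=0$, estimate~\eqref{est} gives
\[
\|\rho\|_2^2\le C\|v\|_4^4\le C\|v\|_6^4\le C\varepsilon^{8/3}N^{4/3}.
\]
By~\eqref{drift} and Young's inequality,
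\[
\langle W,\zeta(T)\rangle\ge c_0N^2-C\varepsilon^{8/3}N^{4/3}\ge-C'\varepsilon^8.
\]
Hence the state $x=v=n=w=0$, $\zeta=-2C'\varepsilon^8W/|W|^2$ is not reachable from $X_e$. This proves the upper bound on $r(T,\varepsilon)$.

If also $|\dot\mu_1|\le\varepsilon$, then $|H^{(4)}|=|\ddot v|\le C\varepsilon$. The Gagliardo--Nirenberg inequality on $[0,T]$~\cite{Nir} states that
\[
\|\ddot H\|_4^2\le C_T\|H\|_2\big(\|H^{(4)}\|_\infty+\|H\|_2\big).
\]
Since $\ddot H=v$ and $N\le C\varepsilon$, we get $\|\rho\|_2\le C_T\varepsilon N$. For small $\varepsilon$, inequality~\eqref{drift} then gives $\langle W,\zeta(T)\rangle\ge0$, so the radius is zero.

For statement~3), we use the coordinates $(v,x,n,w,\zeta)$, in which $f_1=\partial_v$. Assign positive weights to these coordinates, with weight one for $v$. Suppose that, for each coordinate of weight $k$, all monomials in the corresponding component of $f_0$ have weight at least $k-\theta$. Then $f_0$ and $f_1$, as derivations, lower weights by at most $\theta$ and $1$. Consequently, this component of any bracket of weight less than $k$ vanishes at the origin. By~\eqref{NF1} and~\eqref{NF2}, the hypothesis holds for the weights
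\[
\begin{array}{c|ccccc}
&v&x&n&w&\zeta_1,\zeta_2\\\hline
\frac12\le\theta\le1&1&1+\theta&1+2\theta&2+\theta&2+\theta\\[2pt]
0\le\theta\le\frac12&1&1+\theta&1+2\theta&1+3\theta&2+5\theta
\end{array}
\]

The bad bracket $[f_1,[f_1,f_0]]$ has weight $2+\theta$, and its $w$-component at the origin is $2b_1(0)\ne0$. By the first row, $S(\theta)$ fails for $\theta\in[\frac12,1]$.

The bad bracket $[\mathrm{ad}_{f_0}^2f_1,\mathrm{ad}_{f_0}^3f_1]$ has weight $2+5\theta$. To compute its $\zeta$-component at the origin, we use the second row with $\theta=\frac14$. Only the part of $f_0$ that lowers weights by exactly $\frac14$ contributes, and this part is
\[
v\,\partial_x-Gx\,\partial_n-\gamma n\,\partial_w+n^2(W_1\partial_{\zeta_1}+W_2\partial_{\zeta_2}).
\]
The result is $-2G^2W\ne0$. By the second row, $S(\theta)$ also fails for every $\theta\in[0,\frac12]$.
\end{proof}

\section{Conclusion}
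Theorem~1 shows that the three-coil controllability result of~\cite{YZK} extends to one coil precisely on a set of codimension two in the space of inertia ratios and coil directions. On this set, the proof provides controls in the form of pulse trains, and Theorem~2 shows that their amplitude has the optimal order in a fixed short time. Two questions remain for future work: the minimal time of local controllability for the other one-coil satellites, and the classification under a fixed, rather than arbitrarily small, bound on the magnetic moment.

\end{document}
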